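# Structural Penalties on the Grassmann Manifold: Lower Bounds, Rounding and Optimal Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized projection matrix approximation (RPMA) pushes an $n\times n$ projector of rank $K$ toward a cluster matrix. It uses a Huber term, a penalty of weight $\mu$ on entries outside $[0,\beta]$, and a penalty of weight $\rho$ on row sums different from one. We determine how large the last two weights must be.

Suppose that $K\ge2$, that $40K/n\le\beta\le1$, that the affinity matrix has spectral norm at most $2$, and that the Huber weight is at most the Huber threshold. Put $t=\beta(n/\mu+1/\rho)$. In the worst case, the penalized optimum lies below the value of every clustering by $\Theta(K\min\{1,t\})$, with absolute constants. All global minimizers are guaranteed to be within $o(\sqrt K)$ of a cluster matrix if and only if $t\to0$. For the nonnegativity penalty, $\mu$ must therefore grow linearly with $n$, even when the eigengap is constant.

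No other nonnegative entrywise penalty with the same curvature bound, convex or not, lowers this threshold if it vanishes on all cluster matrices with clusters of size at least $1/\beta$. The matching upper bounds follow from a randomized rounding and two order-optimal linear error bounds.

## I. Introduction

Spectral clustering replaces a symmetric affinity matrix $A\in\mathbb R^{n\times n}$ by the projector onto its $K$ leading eigenvectors. This projector belongs to
$$\mathcal P_K=\{X: X=X^\top=X^2,\ \operatorname{tr}X=K\}.$$
Ideally it is a *cluster matrix*, that is, a matrix
$$Y=\sum_{k=1}^K\frac{\mathbf 1_{S_k}\mathbf 1_{S_k}^\top}{|S_k|}$$
for a partition of the points into $K$ nonempty sets. We write $\mathcal C_K$ for the set of these matrices. A cluster matrix has unit row sums, and its entries lie in $[0,\beta]$ when every cluster has at least $1/\beta$ points.

Liang and Zhai [1] turn these properties into penalties. Their penalties combine into the problem
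$$\min_{X\in\mathcal P_K}F(X):=f(X)+\mu\,\varepsilon(X)^2+\rho\,r(X)^2,\qquad f(X):=-2\langle A,X\rangle+\lambda R(X).\tag{1}$$
Here $R$ is the entrywise Huber penalty with threshold $\delta$, $\varepsilon(X)$ is the Frobenius distance from $X$ to the matrices with entries in $[0,\beta]$, and $r(X)=\|X\mathbf 1-\mathbf 1\|_2$. For $\beta=1$, this is their RPMA-NS model.

The stability theorem of [1] requires the product of the weight and the curvature of an entrywise penalty to be less than twice the eigengap. It does not say how much cluster structure a given weight enforces. We show that, in the worst case, this is governed by
$$t:=\beta\Big(\frac n\mu+\frac1\rho\Big).$$

Our contributions are as follows. All of them assume $K\ge2$ and $40K/n\le\beta\le1$.

- For $\lambda\le\delta$, we construct one nonnegative affinity matrix, with norm at most $3/2$ and eigengap at least $1/2$, that is hard for all $\mu$ and $\rho$. Every global minimizer of (1) stays at distance $\Omega(\sqrt K\min\{1,t\})$ from $\mathcal C_K$ (Theorem 1).
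- The same matrix forces $\mu=\Omega(\beta n)$ for every nonnegative entrywise penalty that has a $2$-Lipschitz derivative and vanishes on the cluster matrices with entries at most $\beta$ (Theorem 2).
- We prove linear error bounds for $\mathcal C_K$ and for its convex hull (Theorem 3). For $\beta=1$, the first is $\operatorname{dist}_{\rm F}(X,\mathcal C_K)\le C(\sqrt{nK}\,\varepsilon+r)$, and the factor $\sqrt{nK}$ cannot be improved in general.
- For $\|A\|_2\le2$ and $\lambda\le\delta$, we match the lower bounds on the optimal value and on the required weights (Theorem 4). For $\beta=1$ we also find the order of the weights at which the unsquared penalties become exact (Corollary 2).

### A. Related works

The entrywise penalties in (1) already appear in [2]. Peng and Wei [3] showed that $\mathcal C_K$ is the set of nonnegative members of $\mathcal P_K$ with unit row sums, and that $K$-means is linear optimization over it. Penalty methods for this formulation were developed in [4], [5]. They penalize the negative entries of a factor $U$ of $X=UU^\top$.

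The closest quantitative results are error bounds for the nonnegative Stiefel manifold [6]–[8]. Chen, He and Zhang [8] proved a global bound with exponent $1/2$ and showed that this exponent is optimal. These bounds measure the negativity of a chosen basis and involve no row sums. They do not apply to (1), whose penalties depend only on the subspace. We know of no earlier bound on the weights needed in (1).

Our upper bounds use an auxiliary lemma of higher-order Cheeger type. General results of this kind lose a factor depending on $K$ [9], [10], and the $K$-free result of [9] under a spectral gap yields fewer than $K$ sets. We therefore prove the version we need. The proof uses Cheeger's sweep argument. Its plan of adding one piece and then reducing the error is borrowed from Kitaev [11]. Independent randomized rounding goes back to Raghavan and Thompson [12].

## II. Constraints and Penalties

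Throughout, $K\ge2$, $40K/n\le\beta\le1$, $\lambda\ge0$ and $\delta,\mu,\rho>0$. The symbols $c$, $C$ and $O(\cdot)$ involve only absolute constants, which we do not optimize. We write $\|\cdot\|_2$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The entrywise positive and negative parts of $X$ are $X_+$ and $X_-$. For $X,X'\in\mathcal P_K$,
$$\|X-X'\|_{\rm F}^2=2K-2\langle X,X'\rangle.\tag{2}$$

### A. Entry-independent Penalties

The bounded penalty is $\varepsilon(X)^2=\sum_{i,j}\operatorname{dist}(X_{ij},[0,\beta])^2$. For $\beta=1$, it equals the nonnegativity penalty $\|X_-\|_{\rm F}^2$ on $\mathcal P_K$.

The sparsity penalty is $R(X)=\sum_{i,j}g_\delta(X_{ij})$, where $g_\delta(x)=x^2/(2\delta)$ for $|x|\le\delta$ and $g_\delta(x)=|x|-\delta/2$ otherwise. It is convex, its gradient is $(1/\delta)$-Lipschitz in the Frobenius norm, and $0\le R\le K/(2\delta)$ on $\mathcal P_K$. For $Y\in\mathcal C_K$, the gradient is block diagonal with constant blocks of value $\min\{1,1/(\delta|S_k|)\}$. Hence
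$$\nabla R(Y)\ge0\ \text{ entrywise},\qquad 0\preceq\nabla R(Y)\preceq I/\delta.\tag{3}$$

### B. Entry-dependent Penalty and Measures of Failure

The row-sum penalty is $r(X)^2$. We measure the failure of the penalties by
$$d(X):=\min_{Y\in\mathcal C_K}\|X-Y\|_{\rm F},\qquad \Gamma(A):=\min_{\mathcal C_K}f-\min_{\mathcal P_K}F.$$
By (2), $d(X)\le\sqrt{2K}$. The gap $\Gamma(A)$ is the amount by which (1) undercuts every clustering.

## III. Lower Bounds

In this section $\lambda\le\delta$. The construction uses small clusters with uneven weights. Their row sums can be repaired by spreading tiny negative entries over one large cluster, and the entrywise penalty barely detects this.

### A. A Hard Affinity Matrix

Let $p=\lceil1/\beta\rceil$ and $q=5p$. Divide the points into blocks $B_1,\dots,B_{K-1}$ of size $q$ and a block $B_K$ of size $m=n-(K-1)q$. Since $q\le10/\beta\le n/(4K)$,
$$m\ge\frac{3n}4,\qquad \frac qm\le\min\Big\{\frac16,\frac{40}{3\beta n}\Big\}.\tag{4}$$

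In each small block, call $p$ of the points *heavy* and the other $4p$ *light*. Let $u_k=\mathbf 1_{B_k}/\sqrt q$. Let $\sigma_k$ equal $2/\sqrt q$ on the heavy points of $B_k$, $-1/(2\sqrt q)$ on its light points, and $0$ elsewhere. Then $u_k$ and $\sigma_k$ are orthonormal.

Define $\phi_0\in(0,\pi/4)$ by $s_0:=\sin\phi_0=1/\sqrt{10}$. For $0\le\phi\le\phi_0$, put
$$w_k(\phi)=u_k\cos\phi+\sigma_k\sin\phi,\qquad \Pi_\phi=\sum_{k<K}w_k(\phi)w_k(\phi)^\top .$$
With $b=\mathbf 1_{B_K}/\sqrt m$ and $z=(I-\Pi_\phi)\mathbf 1$, define two members of $\mathcal P_K$:
$$X_\phi=\Pi_\phi+bb^\top,\qquad Z_\phi=\Pi_\phi+zz^\top/\|z\|_2^2 .$$

As $\phi$ goes from $0$ to $\phi_0$, the heavy entries of $w_k(\phi)$ increase from $q^{-1/2}$ to $(2p)^{-1/2}$. The light entries decrease from $q^{-1/2}$ to $(8p)^{-1/2}$. All entries of $X_\phi$ therefore lie in $[0,\beta]$.

Let $Y_0:=X_0\in\mathcal C_K$ and $A_0:=X_{\phi_0}$. The hard affinity matrix is
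$$A:=A_0+\tfrac\lambda2\nabla R(Y_0).\tag{5}$$
By (3) and Weyl's inequality, $A$ is nonnegative and positive semidefinite, $\|A\|_2\le3/2$, and its $K$-th eigengap is at least $1/2$. Moreover,
$$f(X)-f(Y_0)=-2\langle A_0,X-Y_0\rangle+\lambda\big[R(X)-R(Y_0)-\langle\nabla R(Y_0),X-Y_0\rangle\big],\tag{6}$$
and the last term lies in $[0,\tfrac12\|X-Y_0\|_{\rm F}^2]$.

**Lemma 1 (The best clustering).** The matrix $Y_0$ maximizes $\langle A_0,Y\rangle$ and minimizes $f(Y)$ over $Y\in\mathcal C_K$.

*Proof.* Write $w_k=w_k(\phi_0)$ for $k<K$, and $w_K=b$. For a cluster $S$ of $Y$, let
$$\gamma_k(S)=\frac{\langle w_k,\mathbf 1_S\rangle^2}{|S\cap B_k|},$$
with value $0$ if the intersection is empty. The contribution of $S$ to $\langle A_0,Y\rangle$ is $\sum_k\gamma_k(S)\,|S\cap B_k|/|S|$, which is at most $\max_k\gamma_k(S)$.

Let $k<K$, and suppose $S$ contains $x$ heavy and $y$ light points of $B_k$. Then $\gamma_k(S)=(2x+y)^2/(8p(x+y))$. This function is convex on $[0,p]\times[0,4p]$, and its corner values are $0,\frac12,\frac12,\frac9{10}$. Thus $\gamma_k(S)\le\frac9{10}$. Also, $\sum_S\gamma_K(S)=1$.

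If $j$ clusters attain their maximum at $k=K$, it follows that
$$\langle A_0,Y\rangle\le\tfrac9{10}(K-j)+\min\{j,1\}\le\tfrac9{10}(K-1)+1=\langle A_0,Y_0\rangle.$$
The claim about $f$ follows from (6). ∎

**Lemma 2 (Two cheap perturbations).** Let $0\le\phi\le\phi_0$ and $s=\sin\phi$. Both $X=X_\phi$ and $X=Z_\phi$ satisfy
$$\langle A_0,X-Y_0\rangle\ge\tfrac56(K-1)ss_0,\qquad f(X)\le f(Y_0)-\tfrac12(K-1)ss_0 .$$
Furthermore, $\varepsilon(X_\phi)=0$, $r(Z_\phi)=0$, and
$$r(X_\phi)^2\le\frac{10(K-1)s^2}{\beta},\qquad \varepsilon(Z_\phi)^2\le\|Z_\phi-X_\phi\|_{\rm F}^2\le\frac{27(K-1)s^2}{\beta n}.$$

*Proof.* The vector $z$ equals $1$ on $B_K$ and has squared norm $qs^2$ on each small block. Hence $r(X_\phi)^2=(K-1)qs^2$, and
$$\theta:=1-\frac{\langle b,z\rangle^2}{\|z\|_2^2}\le(K-1)s^2\frac qm .$$
We have $\|Z_\phi-X_\phi\|_{\rm F}^2=2\theta$, and $\mathbf 1$ lies in the range of $Z_\phi$. Together with (4), this gives the claims about the residuals.

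Next,
$$\langle A_0,X_\phi-Y_0\rangle=(K-1)\sin\phi\,\sin(2\phi_0-\phi)\ge(K-1)ss_0,$$
and $\|X_\phi-Y_0\|_{\rm F}^2=2(K-1)s^2$. Both $A_0$ and $Y_0$ are positive semidefinite and fix $b$. Replacing $X_\phi$ by $Z_\phi$ therefore lowers the inner product with either of them by at most $\theta$. By (2) and (6), both choices of $X$ satisfy
$$f(X)-f(Y_0)\le-2(K-1)ss_0+(K-1)s^2+3\theta .$$
It remains to use $s\le s_0$ and $\theta\le(K-1)s^2/6$. ∎

### B. Necessary Weights

**Theorem 1 (Lower bound for RPMA).** Let $\lambda\le\delta$, and let $A$ be given by (5). For all $\mu,\rho>0$ and every global minimizer $\widehat X$ of (1),
$$\Gamma(A)\ge\frac{K-1}{40}\min\Big\{1,\frac t{216}\Big\},\qquad d(\widehat X)\ge\frac{\sqrt K}{320}\min\Big\{1,\frac t{216}\Big\}.$$

*Proof.* We have $\min\{\mu/(\beta n),\rho/\beta\}\le2/t$. Evaluating $F$ at the better of $X_\phi$ and $Z_\phi$, and applying Lemmas 1 and 2, gives
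$$\Gamma(A)\ge(K-1)\big(\tfrac12ss_0-54s^2/t\big).$$
The choice $s=s_0\min\{1,t/216\}$ yields the first bound.

On the convex hull of $\mathcal P_K$, the gradient
$$\nabla f(X)=-2A_0+\lambda\big(\nabla R(X)-\nabla R(Y_0)\big)$$
has Frobenius norm at most $2\sqrt K+\sqrt{2K}\le4\sqrt K$. Since $F\ge f$, every $Y\in\mathcal C_K$ satisfies
$$\Gamma(A)\le f(Y)-f(\widehat X)\le4\sqrt K\,\|Y-\widehat X\|_{\rm F}.$$
The second bound follows from $K-1\ge K/2$. ∎

One might hope to do better with a nonconvex penalty that recognizes the special values $1/j$ taken by cluster matrices. The weights in the construction were chosen to rule this out.

**Theorem 2 (Lower bound for all smooth entrywise penalties).** Let $g\ge0$ have a $2$-Lipschitz derivative. Suppose that $\sum_{i,j}g(Y_{ij})=0$ for every $Y\in\mathcal C_K$ whose clusters all have at least $1/\beta$ points. Replace $\varepsilon(X)^2$ in (1) by $\sum_{i,j}g(X_{ij})$. If $\lambda\le\delta$ and $\mu\le\beta n/216$, then for the matrix (5) and every $\rho$, all global minimizers satisfy $d(\widehat X)\ge\sqrt K/320$.

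*Proof.* The hypothesis makes $g$ vanish at $0$ and at $1/j$ for all integers $p\le j\le n-(K-1)p$. The entries of $A_0$ are
$$0,\quad \frac1{2p},\quad\frac1{4p},\quad\frac1{8p},\quad\frac1m,$$
and all of them are among these zeros.

At a zero $x_0$ we have $g'(x_0)=0$, so $g(x)\le(x-x_0)^2$. The new penalty at $Z_{\phi_0}$ is therefore at most $\|Z_{\phi_0}-A_0\|_{\rm F}^2$. By Lemma 2, the objective at $Z_{\phi_0}$ is at most $f(Y_0)-(K-1)/40$. The second half of the proof of Theorem 1 now applies unchanged. ∎

The experiments in [1] report the relative improvement over the spectral estimator. On our example, this improvement can be bounded directly.

**Corollary 1 (Relative improvement).** Let $\lambda=0$ and $A=A_0$, so that the spectral estimator is $X_{\rm spe}=A_0$. For every $\rho$, every global minimizer of (1) satisfies
$$\frac{\|X_{\rm spe}-Y_0\|_{\rm F}-\|\widehat X-Y_0\|_{\rm F}}{\|X_{\rm spe}-Y_0\|_{\rm F}}\le4\sqrt{\frac{1+\mu}{\beta n}} .$$

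*Proof.* Here $f(X)=\|X-A_0\|_{\rm F}^2-2K$. Comparison with $Z_{\phi_0}$ gives
$$\|\widehat X-A_0\|_{\rm F}^2\le\frac{2.7(1+\mu)(K-1)}{\beta n}.$$
Since $\|A_0-Y_0\|_{\rm F}^2=(K-1)/5$, the triangle inequality finishes the proof. ∎

**Remark.** For $\beta=1$ and $\mu$ of the order of the eigengap, the improvement is $O(n^{-1/2})$, however large $\rho$ is. These bounds concern the recovered matrix and the optimal value. They do not assert that a subsequent clustering step mislabels points.

## IV. Error Bounds and Rounding

We now show that the example is the worst possible. We first find a nearly nonnegative basis for the range of $X$. We then read its rows as label probabilities.

### A. A Nearly Nonnegative Basis

Let $T$ be a stochastic matrix that is reversible with respect to a positive measure $\pi$. In this subsection only, $|S|$ means $\pi(S)$, and inner products and norms of functions are those of $L^2(\pi)$. Put
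$$Q_{ij}=\pi_iT_{ij},\qquad \partial S=Q(S,S^c),\qquad \mathcal E(x)=\langle x,(I-T)x\rangle=\tfrac12\sum_{i,j}Q_{ij}(x_i-x_j)^2 .$$

**Lemma 3 (Disjoint test functions).** Let $0<\kappa\le2\cdot10^{-6}$. Suppose that $K$ eigenvalues of $T$ lie in $[1-\kappa,1]$ and the others lie in $[-\kappa,\kappa]$. Then there are $K$ nonzero, nonnegative functions $x_k$ with disjoint supports such that $\mathcal E(x_k)\le16\kappa\|x_k\|^2$.

*Proof.* For a function $x$ and $y\in\mathbb R$, let $D_y=\{x>\sqrt y\}$ if $y>0$, and $D_y=\{x<-\sqrt{-y}\}$ if $y<0$. The usual sweep computation, using Cauchy–Schwarz, gives
$$\int|D_y|\,dy=\|x\|^2,\qquad \int\partial D_y\,dy=\tfrac12\sum_{i,j}Q_{ij}\big|x_i|x_i|-x_j|x_j|\big|\le\sqrt{2\mathcal E(x)}\,\|x\|.\tag{7}$$
Call a family of disjoint nonempty sets *coarse* if $\partial S\le|S|/4$ for each member, and *fine* if $\partial S\le|S|/100$ for each member.

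*Step 1: a coarse family gives a fine family of the same size.* Let $h_k=T\mathbf 1_{S_k}$ and $x_k=(2h_k-1)_+$. The supports of the $x_k$ are disjoint, because $h_k\ge0$ and $\sum_kh_k\le1$.

Every eigenvalue $\zeta$ of $T$ satisfies $\zeta^2(1-\zeta)\le\kappa$. Hence $\mathcal E(x_k)\le4\mathcal E(h_k)\le4\kappa|S_k|$. Also,
$$\langle x_k,\mathbf 1_{S_k}\rangle\ge|S_k|-2\partial S_k\ge|S_k|/2,$$
so $\|x_k\|^2\ge|S_k|/4$. Therefore
$$\mathcal E(x_k)\le16\kappa\|x_k\|^2.\tag{8}$$
By (7), the support of $x_k$ contains a nonempty set $S$ with $\partial S\le\sqrt{32\kappa}\,|S|\le|S|/100$.

*Step 2: a fine family of size $j<K$ gives a coarse family of size $j+1$.* Choose $x\ne0$ in the span of the top $K$ eigenvectors, orthogonal to $\mathbf 1_{S_1},\dots,\mathbf 1_{S_j}$. Then $\mathcal E(x)\le\kappa\|x\|^2$. Define
$$\omega(D)=\sum_k\frac{|D\cap S_k|^2}{|S_k|}.$$
The set of $y$ for which two points $i,i'$ both lie in $D_y$ has length at most $(x_i+x_{i'})^2/4$. Since $x$ has mean zero on each $S_k$, it follows that $\int\omega(D_y)\,dy\le\|x\|^2/2$. By (7) and $20\sqrt{2\kappa}<1/16$, some nonempty level set $D$ satisfies
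$$\omega(D)+20\,\partial D\le\tfrac9{16}|D|.\tag{9}$$

Call $S_k$ *kept* if $|D\cap S_k|>\frac34|S_k|$ or $Q(S_k\setminus D,D)>|S_k|/20$. Since $\sum_kQ(S_k\setminus D,D)\le\partial D$, inequality (9) gives
$$\sum_{\rm kept}|D\cap S_k|\le\tfrac43\omega(D)+20\,\partial D\le\tfrac34|D|,\qquad \sum_{\rm kept}|S_k|\le\tfrac{16}9\omega(D)+20\,\partial D\le|D|.$$
Let $D'$ be $D$ with the kept sets removed. Then $|D'|\ge|D|/4$, and
$$\partial D'\le\partial D+\sum_{\rm kept}\partial S_k\le\big(\tfrac9{320}+\tfrac1{100}\big)|D|\le|D'|/4 .$$
If $S_k$ is not kept, then $|S_k\setminus D|\ge|S_k|/4$, and
$$\partial(S_k\setminus D)\le\big(\tfrac1{100}+\tfrac1{20}\big)|S_k|\le|S_k\setminus D|/4 .$$
The kept sets, the remaining sets $S_k\setminus D$, and $D'$ form a coarse family of size $j+1$.

Start from the empty family and alternate the two steps until a coarse family has size $K$. Then apply (8). ∎

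**Lemma 4 (Nearly nonnegative basis).** Let $X\in\mathcal P_K$ satisfy $\|X_-\|_2<10^{-6}$. There are $U,H\in\mathbb R^{n\times K}$ with $U^\top U=I$, $UU^\top=X$, $H\ge0$ and $\|U-H\|_2\le68\|X_-\|_2$.

*Proof.* Fix $\kappa$ with $2\|X_-\|_2<\kappa\le2\cdot10^{-6}$. Add a small positive multiple of $\mathbf 1\mathbf 1^\top$ to $X_+$, and rescale the result to spectral norm one. This gives a symmetric matrix $M$ with positive entries and $\|M-X\|_2\le\kappa$.

Let $\psi>0$ be the Perron vector of $M$. By Weyl's inequality, Lemma 3 applies to $T=\operatorname{diag}(\psi)^{-1}M\operatorname{diag}(\psi)$ with $\pi_i=\psi_i^2$. Multiply the resulting functions entrywise by $\psi$ and normalize them. This gives $W\ge0$ with $W^\top W=I$ and $(W^\top MW)_{kk}\ge1-16\kappa$.

The off-diagonal part $N$ of $W^\top MW$ is nonnegative, so $\|N\|_2=\lambda_{\max}(N)$. Since $W^\top MW\preceq I$, this eigenvalue is at most $16\kappa$. Consequently,
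$$W^\top XW\succeq W^\top MW-\kappa I\succeq(1-33\kappa)I .$$
The polar factor $U$ of $XW$ thus spans the range of $X$, and $\|U-XW\|_2\le33\kappa$. Taking $H=MW$ gives $\|U-H\|_2\le34\kappa$. Finally, let $\kappa\downarrow2\|X_-\|_2$ and pass to a convergent subsequence. ∎

### B. Rounding to Cluster Matrices

**Theorem 3 (Linear error bounds).** Let $X\in\mathcal P_K$, and write $\varepsilon=\varepsilon(X)$, $r=r(X)$ and $\xi=\sqrt n\,\varepsilon+r$.

(a) There is a random $Y\in\mathcal C_K$ with $\|\mathbb EY-X\|_*\le C\sqrt{\beta K}\,\xi$.

(b) We have $d(X)^2\le C\big(\xi^2+K\min\{\varepsilon,n\varepsilon^2\}\big)$. In particular, $d(X)\le C(\sqrt{nK}\,\varepsilon+r)$.

*Proof.* We always have $\|Y-X\|_*\le2K$ and $d(X)^2\le2K$. Since $\beta n\ge K$, both claims are trivial if $\varepsilon\ge10^{-6}$. Otherwise, take $U$ and $H$ from Lemma 4. A single subscript on a matrix denotes a column.

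*Label probabilities.* Put $a=H^\top\mathbf 1$ and $y=Ha$. Let $E$ be the off-diagonal part of $H^\top H$, and put $\tau=Ea$. Both $HH^\top-X$ and $H^\top H-I$ have spectral norm $O(\varepsilon)$. Hence
$$\|a\|_2=O(\sqrt n),\quad\|E\|_2=O(\varepsilon),\quad\|\tau\|_2=O(\sqrt n\,\varepsilon),\quad\|y-\mathbf 1\|_2=O(\xi).\tag{10}$$

The upper bound on the entries enters through the following estimate. Since $H_k\ge0$ and $\|H_k-U_k\|_2\le0.1$,
$$0.81\le H_k^\top XH_k\le\beta a_k^2+\varepsilon\|H_k\|_2^2 .$$
Therefore
$$a_k>0,\qquad a_k^{-2}\le2\beta.\tag{11}$$

Set $P_{ik}=H_{ik}a_k/y_i$. If $y_i=0$, then row $i$ of $H$ vanishes, and we let row $i$ of $P$ be any probability vector. In all cases the rows of $P$ are probability vectors, and $H_{ik}=y_iP_{ik}/a_k$.

Define $\bar G_{ik}=P_{ik}/a_k$. By (11), $\|\bar G-H\|_{\rm F}^2\le2\beta\|y-\mathbf 1\|_2^2$. Also, $\|H-U\|_{\rm F}=O(\sqrt K\varepsilon)$ and $K\le\beta n$. Thus
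$$\Delta:=\|\bar G-U\|_{\rm F}=O(\sqrt\beta\,\xi).\tag{12}$$

Let $v_{ik}=P_{ik}(1-P_{ik})/a_k$ and $\mathcal I=\{i:y_i\ge1/2\}$. Then
$$\tau_k=\sum_iH_{ik}\sum_{l\ne k}H_{il}a_l=\sum_iy_i^2v_{ik}.$$
Consequently,
$$\sum_{i\in\mathcal I}v_{ik}\le4\tau_k,\qquad|\mathcal I^c|\le4\|y-\mathbf 1\|_2^2.\tag{13}$$

*From labels to cluster matrices.* Given a label in $\{1,\dots,K\}$ for every point, set $G_{ik}=1/a_k$ if $i$ has label $k$, and $G_{ik}=0$ otherwise. Split the nonempty label classes further, if necessary, until there are exactly $K$ classes. Let $Y\in\mathcal C_K$ be the resulting cluster matrix. The columns of $G$ are orthogonal and lie in the range of $Y$. Hence
$$\|Y-GG^\top\|_*=\sum_k\big|1-\|G_k\|_2^2\big|,\qquad\|X-Y\|_{\rm F}=\sqrt2\,\|(I-Y)U\|_{\rm F}\le\sqrt2\,\|U-G\|_{\rm F}.\tag{14}$$

*Proof of (a).* We may assume $\beta\xi^2\le K$, since otherwise the claim is trivial. Give point $i$ label $k$ with probability $P_{ik}$, independently over $i$. Then $\mathbb EG=\bar G$. The matrix $\mathbb E[GG^\top]-\bar G\bar G^\top$ is diagonal and nonnegative. By (10), (11) and (13), its trace satisfies
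$$V:=\sum_{i,k}\frac{v_{ik}}{a_k}\le4\sqrt{2\beta K}\,\|\tau\|_2+2\beta|\mathcal I^c|=O(\sqrt{\beta K}\,\xi).$$

A Bernoulli variable $\chi$ with mean $\alpha$ satisfies
$$\mathbb E|\chi-\alpha^2|=\alpha(1-\alpha)(1+2\alpha)\le3\alpha(1-\alpha).$$
Applying this entry by entry gives $\sum_k\mathbb E\big|\|G_k\|_2^2-\|\bar G_k\|_2^2\big|\le3V$.

Both $\sum_k\big|1-\|\bar G_k\|_2^2\big|$ and $\|\bar G\bar G^\top-X\|_*$ are at most $2\sqrt K\Delta+\Delta^2$. Combining these estimates with (12) and (14),
$$\|\mathbb EY-X\|_*\le4V+4\sqrt K\Delta+2\Delta^2=O(\sqrt{\beta K}\,\xi).$$

*Proof of (b).* Call $i\in\mathcal I$ *decided* if $P_{ik}\ge1/2$ for some $k$, and give it such a label. Give every other point a label at which $a_k$ takes its maximum value $a_*$. Let $J$ be the number of undecided points in $\mathcal I$.

The contributions of the rows to $\|G-\bar G\|_{\rm F}^2$ are bounded as follows.

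- A decided row satisfies $|G_{ik}-\bar G_{ik}|\le2v_{ik}$ for all $k$.
- An undecided row in $\mathcal I$ satisfies $\bar G_{ik}\le2v_{ik}$ for all $k$, so it contributes at most $a_*^{-2}+4\sum_kv_{ik}^2$.
- A row outside $\mathcal I$ contributes at most $4\beta\le4$, by (11).

By (10) and (13),
$$\|G-\bar G\|_{\rm F}^2\le64\|\tau\|_2^2+4|\mathcal I^c|+J/a_*^2=O(\xi^2)+J/a_*^2 .$$

Each undecided row in $\mathcal I$ has $\sum_ka_kv_{ik}\ge1/2$. Hence (13) gives
$$J\le8a^\top\tau\le8\|E\|_2\|a\|_2^2 .$$
Since $\|a\|_2^2\le Ka_*^2$, we obtain $J/a_*^2=O(K\varepsilon)$. If $J\ge1$, the same inequality forces $n\varepsilon\ge c$, and so $\varepsilon=O(n\varepsilon^2)$. In either case $J/a_*^2=O(K\min\{\varepsilon,n\varepsilon^2\})$. Now apply (12) and (14). ∎

**Proposition 1 (Sharpness).** The coefficients $\sqrt{\beta nK}$ of $\varepsilon$ and $\sqrt{\beta K}$ of $r$ in Theorem 3(a) are of optimal order. For $\beta=1$, the coefficient of $r$ in $d(X)\le C(\sqrt{nK}\,\varepsilon+r)$ is of optimal order. So is the coefficient of $\varepsilon$, whenever $K$ divides $n-1$.

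*Proof.* Since $\|A_0\|_2=1$, Lemmas 1 and 2 show that both $Z_{\phi_0}$ and $A_0$ have nuclear distance at least $(K-1)/12$ from $\operatorname{conv}\mathcal C_K$. The first has $r=0$ and $\varepsilon^2\le3K/(\beta n)$. The second has $\varepsilon=0$ and $r^2\le K/\beta$. This proves the first claim. For $\beta=1$, we also have $d(A_0)^2=(K-1)/5$ and $r(A_0)^2=(K-1)/2$, which proves the second.

For the last claim, write $n=Kj+1$. Let $G\in\mathbb R^{n\times K}$ have $j$ rows equal to each standard basis vector, and a last row equal to $\mathbf 1^\top/K$. The projector onto its range is
$$X=\frac1j\Big(GG^\top-\frac{\mathbf 1\mathbf 1^\top}{Kn}\Big).$$
It has $r=0$. Its negative entries all equal $-1/(jKn)$, so $\varepsilon\le1/n$. Also, $X_{nn}=1/n$ and $X_{ii}\ge K/n$ for $i<n$.

Row $i$ of $X$ has norm $\sqrt{X_{ii}}$. In any cluster matrix, row $n$ either has norm one or equals another row. In both cases we get
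$$d(X)\ge\frac{\sqrt K-1}{\sqrt{2n}}\ge(\sqrt K-1)\sqrt{n/2}\;\varepsilon .\qquad∎$$

## V. Optimal Weights

In this section, $A$ is any symmetric matrix and $\lambda\ge0$ is arbitrary. Put $L=\|A\|_2+\lambda/\delta$.

**Lemma 5 (Cost of rounding).** Every $X\in\mathcal P_K$ satisfies
$$d(X)^2\le C\sqrt{\beta K}\,\xi,\qquad\min_{\mathcal C_K}f\le f(X)+CL\sqrt{\beta K}\,\xi,$$
where $\xi=\sqrt n\,\varepsilon(X)+r(X)$.

*Proof.* Take $Y$ from Theorem 3(a), and let $\Lambda=\|\mathbb EY-X\|_*$. By (2),
$$\mathbb E\|Y-X\|_{\rm F}^2=2\langle X,X-\mathbb EY\rangle\le2\Lambda .$$
Some outcome $Y_1$ therefore has $\|Y_1-X\|_{\rm F}^2\le2\Lambda$, which proves the first claim. Jensen's inequality also gives $\|\mathbb EY-X\|_{\rm F}^2\le2\Lambda$.

Using (3) and the Lipschitz continuity of $\nabla R$,
$$\mathbb ER(Y)-R(X)\le\langle\nabla R(Y_1),\mathbb EY-X\rangle+\langle\nabla R(X)-\nabla R(Y_1),\mathbb EY-X\rangle+\frac\Lambda\delta\le\frac{4\Lambda}\delta .$$
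Hence $\mathbb Ef(Y)\le f(X)+4L\Lambda$. ∎

**Theorem 4 (Matching upper bounds).** Let $\widehat X$ be any global minimizer of (1).

(a) $\Gamma(A)\le CLK\min\{1,Lt\}$.

(b) $d(\widehat X)\le C\sqrt K\,(Lt)^{1/4}$.

(c) If $\beta=1$, then $d(\widehat X)\le CKLt$. If in addition $Lt\ge\sqrt{K/n}$, then $d(\widehat X)\le C\sqrt K\,Lt$.

*Proof.* Evaluate $\varepsilon$, $r$ and $\xi$ at $\widehat X$, and let $\Theta=\mu\varepsilon^2+\rho r^2$. By Cauchy–Schwarz, $\sqrt\beta\,\xi\le\sqrt{t\Theta}$. Lemma 5 then gives
$$\Gamma(A)\le CL\sqrt{Kt\Theta}-\Theta.\tag{15}$$
The right side is $O(L^2Kt)$ for every $\Theta\ge0$. Also, $f$ varies by at most $4LK$ on $\mathcal P_K$. This proves (a).

A partition into nearly equal parts has zero penalty, because $\lfloor n/K\rfloor\ge1/\beta$. Comparison with it gives $\Theta\le4LK$. Part (b) now follows from the first bound in Lemma 5.

If $\beta=1$, every cluster matrix has zero penalty, so $\Gamma(A)\ge0$. Then (15) gives $\Theta=O(L^2Kt)$, and hence $\xi=O(\sqrt K\,Lt)$. Since $\varepsilon\le\xi/\sqrt n$, Theorem 3(b) yields
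$$d(\widehat X)^2\le C\big(\xi^2+K\min\{\xi/\sqrt n,\ \xi^2\}\big).$$
This proves both bounds in (c). ∎

For $\lambda\le\delta$, Theorems 1 and 4 together give
$$c\,K\min\{1,t\}\ \le\ \sup_{\|A\|_2\le2}\Gamma(A)\ \le\ C\,K\min\{1,t\}.$$
They also show that the worst-case value of $d(\widehat X)/\sqrt K$ tends to zero if and only if both $\mu/(\beta n)$ and $\rho/\beta$ tend to infinity.

**Corollary 2 (Exact penalty thresholds).** Let $\beta=1$, and consider minimizing
$$f(X)+\mu\|X_-\|_{\rm F}+\rho\|X\mathbf 1-\mathbf 1\|_2$$
over $\mathcal P_K$. If $\mu>CL\sqrt{nK}$ and $\rho>CL\sqrt K$, the global minimizers are exactly the minimizers of $f$ on $\mathcal C_K$. Conversely, let $\lambda\le\delta$ and take $A$ from (5). If $\mu<c\sqrt{nK}$ or $\rho<c\sqrt K$, no global minimizer is a cluster matrix.

*Proof.* By Theorem 3(b), every $X\notin\mathcal C_K$ has $\xi>0$. Lemma 5 then shows that its penalized value is strictly greater than $\min_{\mathcal C_K}f$.

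For the converse, Lemmas 1 and 2 show that both $Z_{\phi_0}$ and $A_0$ have $f\le\min_{\mathcal C_K}f-(K-1)/20$. Their penalties are $O(\mu\sqrt{K/n})$ and $O(\rho\sqrt K)$, respectively. For small enough $c$, one of the two beats every cluster matrix. ∎

**Remark.** For RPMA-NS with $\|A\|_2\le2$ and $\lambda\le\delta$, the worst-case distance is of order $\sqrt K\min\{1,t\}$ whenever $t\ge\sqrt{K/n}$. The same order holds for all $t$ if $K$ is fixed. For $t<\sqrt{K/n}$ and growing $K$, our two distance bounds differ by a factor $\sqrt K$. For $\beta<1$, we determine the threshold for the distance, but not its rate of decay.

## VI. Conclusion

We determined the weights at which the bounded, nonnegativity and row-sum penalties of RPMA enforce cluster structure. For affinity matrices of bounded norm, $\lambda\le\delta$ and $\beta n\ge40K$, the thresholds are $\mu\asymp\beta n$ and $\rho\asymp\beta$. The quantity $\beta n$ is the ratio of the sample size to the smallest permitted cluster size. Allowing unbalanced clusters thus has a linear cost, which no smooth nonnegative entrywise penalty avoids without penalizing some permitted clustering. A stability theory confined to weights of the order of the eigengap cannot reach this range when $\beta n$ is large.

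Two questions remain open. The first is the exact rate of the distance in the cases left by the last remark. The second is whether the bounds for global minimizers have analogues for the stationary points that Riemannian gradient methods reach.
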